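# A double inertial subgradient extragradient method can cycle on a variational inequality with a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Zheng and Wang proposed an anchored double inertial subgradient extragradient method for non-monotone variational inequalities. They assume that a Minty solution exists and that a paramonotonicity-type condition holds. We study the method for Lipschitz mappings without the second assumption. We construct one affine problem on a planar strip on which, for every admissible choice of parameters and every sufficiently distant feasible starting point, the infinite sequence of iterates has a cluster point that is not a solution. We bound the asymptotic distance to the solution set and the accumulated squared residual. Quasimonotone examples with small step sizes show that the numerical constants in both bounds are optimal. In finite dimensions, we prove convergence to the minimum-norm Minty solution $x^*$ whenever the closed ball with diameter $[0,x^*]$ contains no other solution, and we show that this ball cannot be reduced. The quasimonotone construction also applies to the extra anchored gradient and fast extragradient methods with small constant step sizes.

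**Keywords:** variational inequality; Minty solution; subgradient extragradient method; anchoring; counterexample

**Mathematics Subject Classification:** 47J20, 47J25, 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F:H\to H$ is $L$-Lipschitz continuous. We consider the variational inequality problem (VIP)

$$\text{find } s\in C \text{ such that } \langle F(s),y-s\rangle\ge0,\quad\forall y\in C,\tag{1.1}$$

and its Minty form

$$\text{find } z\in C \text{ such that } \langle F(y),y-z\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

Their solution sets are denoted by $\mathcal S$ and $\Omega$, respectively.

Korpelevich's extragradient method [1] is

$$y_n=P_C(x_n-\lambda F(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda F(y_n)),\tag{1.3}$$

with $0<\lambda<1/L$. Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. The basic estimate for both methods needs only one Minty solution. In finite dimensions, $\Omega\ne\emptyset$ therefore guarantees that all their cluster points solve (1.1). Other projection methods based on $\Omega\neq\emptyset$ can be found in [3–5].

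Many recent methods add a Halpern step [6], also called anchoring, which pulls the iterate toward a fixed point with vanishing but nonsummable weights. Noinakorn et al. [7] used it to obtain strong convergence for pseudomonotone problems. Yoon and Ryu [8] and Lee and Kim [9] used it to obtain accelerated rates.

Zhu, Zheng and Wang [10] combined anchoring at the origin with two inertial terms and self-adaptive step sizes. In place of monotonicity they assumed:

**(A1)** $\Omega\ne\emptyset$.

**(A2)** Every $y\in C$ with $\langle F(y),y-z\rangle=0$ for some $z\in\Omega$ belongs to $\Omega$.

Their main theorem states that, if $F$ is also sequentially weakly continuous, the iterates converge strongly to $x^*=P_\Omega(0)$.

In view of (1.3), one might expect that (A2) serves only to identify the limit, and that under (A1) alone all cluster points are still solutions. In this paper we show that this is false, and we quantify the failure.

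- **An affine counterexample.** For one affine problem in $\mathbb R^2$ satisfying (A1), every admissible choice of parameters and every sufficiently distant feasible starting point give a cluster point at distance at least $1/\sqrt{10}$ from $\mathcal S$ (Theorem 3.2). In dimension one the method always converges to a solution.
- **Optimal constants.** Under (A1), $\limsup_n\operatorname{dist}(x_n,\mathcal S)\le\|x^*\|$, and the sum of the squared residuals grows at most like the sum of the anchoring weights (Theorem 3.1). Quasimonotone problems with small step sizes come arbitrarily close to both bounds (Theorem 3.3).
- **Replacements for (A2) in finite dimensions.** Let $B$ be the closed ball with diameter $[0,x^*]$. If $\mathcal S\cap B=\{x^*\}$, then $x_n\to x^*$, and every other point of $B$ is the limit for some problem. If the distances from $x^*$ to the points of $\mathcal S\cap B$ fill no interval, then all cluster points are solutions. An arbitrarily short interval can destroy this property.

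The closest earlier observation we know is due to Soleymani, Farina and Jaillet [11, Appendix H]. They show by a one-dimensional example that adding an anchoring term to an operator can make its Minty set empty. That example concerns a fixed regularized problem, and Theorem 3.1(iv) rules out our phenomenon in dimension one. Limit cycles of unanchored min-max algorithms are studied in [12, 13]. In our examples all cluster points of (1.3) are solutions, so it is the anchoring that creates the cycle.

The positive results use two known ideas. One is to inspect the indices at which a distance increases, as in Maingé [14]. The other is to require that a Lyapunov function take a nowhere dense set of values on the equilibria, as in Benaïm [15]. The ball $B$ also appears in the analysis of hybrid projection methods [16]. Our counterexamples are discrete relaxation oscillations, in which a slow drift along $\mathcal S$ alternates with a fast excursion.

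## 2. Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$. Cluster points are taken in the norm topology.

**Definition 2.1.** A mapping $F:H\to H$ is called

(i) *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$;

(ii) *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

It follows directly that the product of a nonnegative function and a monotone mapping is quasimonotone.

**Lemma 2.1.** [17] *The mapping $P_D$ is nonexpansive, and a point $y\in D$ equals $P_D(x)$ if and only if $\langle x-y,z-y\rangle\le0$ for all $z\in D$. In particular, for $\lambda>0$, $s\in\mathcal S$ if and only if $s=P_C(s-\lambda F(s))$.*

**Lemma 2.2.** *The set $\Omega$ is closed and convex, and $\Omega\subset\mathcal S$. Under (A1) and (A2), $\Omega=\mathcal S$.*

*Proof.* The set $\Omega$ is the intersection of $C$ with a family of closed half-spaces. For $z\in\Omega$ and $y\in C$, apply (1.2) at $z+\sigma(y-z)$, divide by $\sigma$ and let $\sigma\downarrow0$. This gives $z\in\mathcal S$. If $s\in\mathcal S$ and $z\in\Omega$, then (1.1) and (1.2) give $\langle F(s),s-z\rangle=0$, so (A2) yields $s\in\Omega$. □

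**Lemma 2.3.** [18] *If $\{x_n\}\subset\mathbb R^d$ is bounded and $x_{n+1}-x_n\to0$, then its set of cluster points is connected.*

## 3. Main results

In this section we assume (A1) but not (A2), and we put $x^*=P_\Omega(0)$. We first recall the method of [10]. In its statement, a quotient with zero denominator is read as $+\infty$.

**Algorithm 3.1.**

**Initialization.** Take $x_{-1},x_0,x_1\in H$, $\alpha,\gamma\in(0,1)$ and $\theta_1,\theta_2,\lambda_1>0$. Take $\alpha_n\in[\alpha,1]$, $\psi_n\in(0,1)$ and $\epsilon_{1,n},\epsilon_{2,n}>0$ with

$$\psi_n\to0,\qquad\sum_n\psi_n=\infty,\qquad\epsilon_{i,n}/\psi_n\to0\quad(i=1,2).$$

**Step 1.** With $\theta_{i,n}=\min\{\theta_i,\ \epsilon_{i,n}/\|x_{n-i+1}-x_{n-i}\|\}$, put

$$w_n=x_n+\theta_{1,n}(x_n-x_{n-1})+\theta_{2,n}(x_{n-1}-x_{n-2}),\qquad t_n=\psi_n(1-\alpha_n)x_n+(1-\psi_n)w_n.$$

**Step 2.** Put $y_n=P_C(t_n-\lambda_nF(t_n))$.

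**Step 3.** Put $x_{n+1}=P_{T_n}(t_n-\lambda_nF(y_n))$, where

$$T_n=\{z\in H:\langle t_n-\lambda_nF(t_n)-y_n,z-y_n\rangle\le0\}.$$

**Step 4.** Update the step size, using throughout the run either

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\gamma\|t_n-y_n\|}{\|F(t_n)-F(y_n)\|}\Big\}\tag{3.1}$$

or

$$\lambda_{n+1}=\begin{cases}\lambda_n,&\text{if }\lambda_n\|F(t_n)-F(y_n)\|\le\gamma\|t_n-y_n\|,\\ \gamma\lambda_n,&\text{otherwise.}\end{cases}\tag{3.2}$$

Any such choice of parameters, including the choice of rule, is called *admissible*.

**Remark 3.1.** In [10] the algorithm stops if $y_n=t_n$, that is, if $t_n\in\mathcal S$. Since we study infinite sequences, we omit this test. Remark 3.4 and Theorem 3.3 show that the test does not remove the counterexamples.

**Remark 3.2.** Put $\beta_n=\alpha_n\psi_n\in(0,1)$ and $\epsilon_n=\epsilon_{1,n}+\epsilon_{2,n}$. Then Step 1 gives

$$t_n=(1-\beta_n)x_n+d_n,\qquad\|d_n\|\le\epsilon_n=o(\beta_n),\qquad\beta_n\to0,\qquad\sum_n\beta_n=\infty,\tag{3.3}$$

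where $d_n=(1-\psi_n)(w_n-x_n)$.

We denote the residual by $\delta_n=\|t_n-y_n\|$. Let $\rho_n=\lambda_n\|F(t_n)-F(y_n)\|/\delta_n$, with $\rho_n=0$ if $\delta_n=0$. We also put

$$\underline\lambda=\min\{\lambda_1,\gamma^2/L\},\qquad\rho=\min\{\gamma,\lambda_1L\}<1,$$

$$g(x)=2\langle x,x^*-x\rangle=\tfrac12\|x^*\|^2-2\|x-\tfrac12x^*\|^2.$$

Thus $B=\{g\ge0\}$ is the closed ball with diameter $[0,x^*]$. Finally, let

$$\mathcal R=\{\|s-x^*\|:s\in\mathcal S\cap B\}\subset[0,\|x^*\|].$$

The first lemma is essentially contained in [2, 10]. We include the proof to show that (A2) is not used.

**Lemma 3.1.** *The sequence $\{\lambda_n\}$ is nonincreasing, $\lambda_n\ge\underline\lambda$, and $\limsup_n\rho_n\le\rho$. Moreover,*

$$\|x_{n+1}-y_n\|\le\rho_n\delta_n,\qquad\|x_{n+1}-x^*\|^2\le\|t_n-x^*\|^2-(1-\rho_n^2)\delta_n^2.\tag{3.4}$$

*Proof.* Either rule reduces the step only if $\lambda_n>\gamma/L$, and the new step is then at least $\gamma^2/L$. Hence $\lambda_n$ converges to a limit at least $\underline\lambda$. Under (3.1), $\rho_n\le\gamma\lambda_n/\lambda_{n+1}\to\gamma$. Under (3.2) there are finitely many reductions, so eventually $\rho_n\le\gamma$. In both cases $\rho_n\le\lambda_1L$.

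By Lemma 2.1, $C\subset T_n$ and $y_n=P_{T_n}(t_n-\lambda_nF(t_n))$. Nonexpansiveness gives the first inequality in (3.4). Since $x^*,x_{n+1}\in T_n$ and $\langle F(y_n),y_n-x^*\rangle\ge0$, we have

$$\begin{aligned}\langle x_{n+1}-t_n,x_{n+1}-x^*\rangle&\le\lambda_n\langle F(y_n),y_n-x_{n+1}\rangle,\\ \langle y_n-t_n,y_n-x_{n+1}\rangle&\le\lambda_n\langle F(t_n),x_{n+1}-y_n\rangle.\end{aligned}$$

Adding these inequalities and expanding the left sides gives

$$\|x_{n+1}-x^*\|^2-\|t_n-x^*\|^2+\delta_n^2+\|x_{n+1}-y_n\|^2\le2\rho_n\delta_n\|x_{n+1}-y_n\|.$$

The right side is at most $\rho_n^2\delta_n^2+\|x_{n+1}-y_n\|^2$. □

**Lemma 3.2.** *We have $\limsup_n\|x_n-x^*\|\le\|x^*\|$ and $t_n-x_n\to0$. With $D_n=\|x_n-x^*\|^2$,*

$$\|t_n-x^*\|^2=D_n+\beta_n\big(g(x_n)+o(1)\big),\tag{3.5}$$

$$D_{n+1}-D_n+(1-\rho_n^2)\delta_n^2\le\beta_n\big(g(x_n)+o(1)\big).\tag{3.6}$$

*If $x_{n_k}\to s$, then $s\in\mathcal S$ if and only if $\delta_{n_k}\to0$.*

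*Proof.* Let $\varepsilon>0$. For large $n$, (3.3) and (3.4) give

$$\|x_{n+1}-x^*\|\le(1-\beta_n)\|x_n-x^*\|+\beta_n(\|x^*\|+\varepsilon).$$

Since $\prod_n(1-\beta_n)=0$, it follows that $\limsup_n\|x_n-x^*\|\le\|x^*\|+\varepsilon$. Thus $\{x_n\}$ is bounded and $t_n-x_n=-\beta_nx_n+o(\beta_n)$. Expanding the square gives (3.5), and (3.4) then gives (3.6).

If $x_{n_k}\to s$, then $\delta_{n_k}\to\|s-P_C(s-\lambda F(s))\|$, where $\lambda=\lim_n\lambda_n>0$. The last assertion follows from Lemma 2.1. □

The first theorem describes what survives without (A2).

**Theorem 3.1.** *Assume (A1). For all admissible parameters and initial points, the following holds.*

(i) $\limsup_n\operatorname{dist}(x_n,\mathcal S)\le\|x^*\|$, *and*

$$\limsup_{N\to\infty}\frac{\sum_{n\le N}\delta_n^2}{\sum_{n\le N}\beta_n}\le\frac12\cdot\frac{\|x^*\|^2}{1-\rho^2}.\tag{3.7}$$

*If $H$ is finite-dimensional, the following hold as well.*

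(ii) *Let $r_-$ and $r_+$ be the lower and upper limits of $\|x_n-x^*\|$. For each $r\in[r_-,r_+]$ there is a cluster point $s\in\mathcal S\cap B$ with $\|s-x^*\|=r$. In particular, any limit of $\{x_n\}$ lies in $\mathcal S\cap B$, and $x_n\to x^*$ if $\mathcal S\cap B=\{x^*\}$.*

(iii) *If $\mathcal R$ has empty interior, then $\delta_n\to0$ and all cluster points lie in $\mathcal S$.*

(iv) *If $\mathcal S$ is countable or $H=\mathbb R$, then $\{x_n\}$ converges to a point of $\mathcal S$.*

*Proof.* (i) The first bound follows from Lemma 3.2, because $x^*\in\mathcal S$. For the second, sum (3.6) and use $g\le\|x^*\|^2/2$, $\limsup_n\rho_n\le\rho$ and $\sum_n\beta_n=\infty$.

(ii) Suppose that $r_-<r<r_+$ or $r_-=r=r_+$. We claim that along some subsequence

$$D_n\to r^2\quad\text{and}\quad\liminf\,(D_{n+1}-D_n)/\beta_n\ge0.$$

In the first case, take the infinitely many $n$ with $D_n\le r^2<D_{n+1}$, and note that $D_{n+1}-D_n\le O(\beta_n)$ by (3.6). In the second case, failure of the claim would give $D_{n+1}\le D_n-\varepsilon\beta_n$ for some $\varepsilon>0$ and all large $n$, which is impossible.

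Along this subsequence, (3.6) gives $\delta_n^2=O(\beta_n)$ and $\liminf g(x_n)\ge0$. By Lemma 3.2, any of its cluster points has the required properties. When $r_-<r_+$, the endpoint values follow because the cluster points in $\mathcal S\cap B$ form a compact set.

(iii) By (ii), $[r_-,r_+]\subset\mathcal R$, so $r_-=r_+$. Then $D_{n+1}-D_n\to0$, and (3.6) gives $\delta_n\to0$. Now apply Lemma 3.2.

(iv) We first show that $r_-=r_+$ when $H=\mathbb R$. By symmetry, assume $x^*\ge0$, so that $B=[0,x^*]$. Suppose $r_-<r_+$. By (ii), the interval $I=[x^*-r_+,x^*-r_-]$ lies in $\mathcal S\cap B$ and consists of cluster points. There is no cluster point to its left.

Fix $b$ in the interior of $I$. Then $b>0$, and $x_n\le b<x_{n+1}$ for infinitely many $n$. Along a subsequence of these indices, $x_n$ converges to a point of $I$. Along it $\delta_n\to0$, so $x_{n+1}-x_n\to0$ by (3.4), and the limit is $b$. Hence $t_n\in\mathcal S$ for the large indices of the subsequence, and

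$$x_{n+1}=t_n=x_n-\beta_n(b+o(1))<x_n.$$

This is a contradiction.

Thus $r_-=r_+$ under either hypothesis of (iv). As in (iii), $\delta_n\to0$, and so $x_{n+1}-x_n\to0$. By Lemma 2.3, the cluster set is a connected subset of $\mathcal S\cap\{x:\|x-x^*\|=r_+\}$. This set is countable in both cases, so the cluster set is a single point. □

**Remark 3.3.** If $s\in\Omega$, then $\langle x^*,s-x^*\rangle\ge0$, so $g(s)\le-2\|s-x^*\|^2$. Hence (A2) implies $\mathcal S\cap B=\{x^*\}$, and part (ii) contains the finite-dimensional case of [10, Theorem 3.1].

If one takes $\sum_n(\beta_n+\epsilon_n)<\infty$ instead of admissible weights, then (3.4) gives boundedness and $\sum_n\delta_n^2<\infty$. All cluster points are then solutions. The failures below are therefore caused by the nonsummable anchoring weights.

We now give the affine counterexample. Its mapping is the saddle operator of $\min_{a\in\mathbb R}\max_{1\le b\le2}\{a(b-1)+b^2\}$.

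**Theorem 3.2.** *Let $H=\mathbb R^2$, $C=\mathbb R\times[1,2]$ and*

$$F(a,b)=(b-1,\,-a-2b).$$

*Then $\mathcal S=(-\infty,-2]\times\{1\}$, $\Omega=(-\infty,-4]\times\{1\}$ and $x^*=(-4,1)$. For every admissible choice of parameters:*

(i) *there are no initial points for which $x_n\to x^*$;*

(ii) *there is $R_0$ such that, for all $x_{-1},x_0\in H$ and all $x_1\in C$ with $\|x_1\|\ge R_0$, the point $y_n$ lies on $\mathbb R\times\{2\}$ for infinitely many $n$, and*

$$\limsup_{n\to\infty}\operatorname{dist}(x_n,\mathcal S)\ge1/\sqrt{10}.$$

*Proof.* We use the translated coordinates $u=a+2$, $v=b-1$ and the function $p=u+v$. In these coordinates

$$C=\{0\le v\le1\},\qquad F=(v,-u-2v).$$

The anchor $0\in H$ has $u=2$, $v=-1$ and $p=1$.

Since $u$ is unconstrained, a solution must have $v=0$, and then (1.1) reads $u\le0$. For $z$ with $v(z)=0$,

$$\langle F(y),y-z\rangle=v(y)\big(-u(z)-2v(y)\big).$$

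This is nonnegative on $C$ exactly when $u(z)\le-2$. The formulas for $\mathcal S$, $\Omega$ and $x^*$ follow.

**Step 1: One iteration.** Write $\lambda=\lambda_n$ and $(u,v)=(u(t_n),v(t_n))$. The point $t_n-\lambda F(t_n)$ has coordinates $(u-\lambda v,\tilde v)$, where

$$\tilde v=(1+2\lambda)v+\lambda u=(1+\lambda)v+\lambda p(t_n).\tag{3.8}$$

There are three kinds of step.

In a *lower step*, $\tilde v<0$. Then $y_n=(u-\lambda v,0)$, $T_n=\{v\ge0\}$ and

$$x_{n+1}=\big(u,\ \max\{0,(1-\lambda^2)v+\lambda u\}\big).\tag{3.9}$$

In a *free step*, $0\le\tilde v\le1$. Then $T_n=H$. Since the components of $F$ sum to $-p$,

$$p(x_{n+1})=(1+\lambda+\lambda^2)\,p(t_n).\tag{3.10}$$

In an *upper step*, $\tilde v>1$. Then $y_n=(u-\lambda v,1)$, $T_n=\{v\le1\}$ and

$$x_{n+1}=\big(u-\lambda,\ \min\{1,(1-\lambda^2)v+\lambda u+2\lambda\}\big).\tag{3.11}$$

Choose $N\ge2$, depending only on the parameters, such that

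$$\beta_n\le\tfrac1{16}\min\{\underline\lambda,1-\gamma\},\qquad\epsilon_n\le\beta_n/4\qquad(n\ge N).$$

For $n\ge N$ and $f\in\{u,v,p\}$, (3.3) gives

$$|f(t_n)-(1-\beta_n)f(x_n)-\beta_nf(0)|\le\beta_n/2.\tag{3.12}$$

If $x_n\to x^*$, then all late steps are lower steps. By (3.9) and (3.12), $u(x_{n+1})\ge u(x_n)+\beta_n$ for all large $n$. This contradicts $\sum_n\beta_n=\infty$ and proves (i).

**Step 2: An invariant set.** Put

$$U_+=\{p>0\},\qquad U_-=\{p\le-\tfrac12\},\qquad U_1=\{v=1,\ p\ge-\tfrac12\},$$

and $U=\mathcal S\cup U_+\cup U_-\cup U_1$. For $n\ge N$ with $\lambda=\lambda_n\le1$, we prove six facts.

(a) *A lower step ends in $\mathcal S\cup U_+$.* If $u>0$, then $p(x_{n+1})\ge u>0$. If $u\le0$, the number $(1-\lambda^2)v+\lambda u$ is nonpositive when $v\le0$, and is at most $\tilde v<0$ when $v>0$. So $x_{n+1}=(u,0)\in\mathcal S$.

(b) *An upper step ends in $U_1\cup U_-$.* This is clear if $v(x_{n+1})=1$. Otherwise,

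$$(1-\lambda^2)v+\lambda u+2\lambda<1,\qquad(1+2\lambda)v>1-\lambda u.$$

Multiply the first inequality by $1+2\lambda$ and insert the second. This gives $\lambda^2(3+(2+\lambda)u)<0$. Therefore

$$p(x_{n+1})<1-\lambda-\frac3{2+\lambda}\le-\frac12.$$

(c) *If $x_n\in U_1$, the step is upper.* By (3.12), $v\ge1-\frac52\beta_n$ and $p(t_n)\ge-\frac12$. Hence $\tilde v\ge1+\lambda/2-5\beta_n>1$.

(d) *If $x_n\in U_+$ and the step is not upper, then $p(x_{n+1})\ge(1+\underline\lambda/4)p(x_n)$.* By (3.12), $p(t_n)\ge(1-\beta_n)p(x_n)>0$. In a lower step, (3.8) gives $-v>\lambda p(t_n)/2$, so

$$p(x_{n+1})\ge u=p(t_n)-v\ge(1+\lambda/2)p(t_n).$$

The same lower bound for $p(x_{n+1})$ holds in a free step by (3.10). Finally, $(1+\lambda/2)(1-\lambda/16)\ge1+\lambda/4$.

(e) *If $x_n\in U_-$ and the step is free, then $p(x_{n+1})\le(1+\underline\lambda/2)p(x_n)$.* Indeed,

$$p(t_n)\le(1-\beta_n)p(x_n)+\tfrac32\beta_n\le(1-4\beta_n)p(x_n)<0.$$

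Now use (3.10) and $(1+\lambda)(1-\lambda/4)\ge1+\lambda/2$.

(f) *If $x_n\in\mathcal S$ and the step is not upper, then either $x_{n+1}\in U_+$, or $x_{n+1}\in\mathcal S$ and $u(x_{n+1})\ge u(x_n)+\beta_n$.* By (3.12), $v<0$ and $u\ge u(x_n)+\beta_n$. For a lower step, use (a) and (3.9). For a free step, $\lambda p(t_n)=\tilde v-(1+\lambda)v>0$, so $x_{n+1}\in U_+$.

These facts show that $x_n\in U$ implies $x_{n+1}\in U$.

**Step 3: Infinitely many upper steps.** Assume that

$$x_{N'}\in U\ \text{ and }\ \lambda_{N'}\le1\ \text{ for some }N'\ge N.\tag{3.13}$$

Suppose that there is no upper step from some index $n_0\ge N'$ on, and let $n\ge n_0$. By (c), $x_n\notin U_1$. By (d) and the boundedness of $\{x_n\}$, $x_n\notin U_+$. Then (f) excludes $x_n\in\mathcal S$, since the iterates would remain in $\mathcal S$ with $u(x_n)\to+\infty$.

So $x_n\in U_-$ for all $n\ge n_0$, and by (a) all these steps are free. Now (e) contradicts boundedness. Hence there are infinitely many upper steps.

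At each of them $v(y_n)=1$. Moreover, the affine function $(1+2\lambda_n)v(\cdot)+\lambda_nu(\cdot)$ exceeds $1$ at $t_n$ and is nonpositive on $\mathcal S$. For $n\ge N'$ its gradient has norm at most $\sqrt{10}$, so $\operatorname{dist}(t_n,\mathcal S)\ge1/\sqrt{10}$. Since $t_n-x_n\to0$, the conclusion of (ii) follows from (3.13).

**Step 4: Distant starting points satisfy (3.13).** Choose $j\ge1$ with $\gamma^j\lambda_1\le1$. Put $N'=N+j$ and $E=\sup_n\epsilon_n$. Whenever $x_n\in C$,

$$|v(t_n)|\le1+E,\qquad|u(t_n)-(1-\beta_n)u(x_n)|\le2+E.$$

Since $\lambda_n\in[\underline\lambda,\lambda_1]$, formulas (3.8), (3.9) and (3.11) give a number $K$, depending only on the parameters, such that for $x_n\in C$:

- if $u(t_n)\le-K$, the step is lower and $x_{n+1}=(u(t_n),0)\in\mathcal S$;
- if $u(t_n)\ge K$, the step is upper and $x_{n+1}=(u(t_n)-\lambda_n,1)\in C\cap U_+$.

As $\beta_n<1$, a finite induction gives $R_0$ with the following property. If $x_1\in C$ and $\|x_1\|\ge R_0$, then the first $N'$ steps are all of the first type or all of the second. In particular, $x_{N'}\in U$.

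Let $N\le n<N'$ with $\lambda_n>1$, and write $t_n-y_n=(e_1,e_2)$. For the first type, $(e_1,e_2)=v(t_n)(\lambda_n,1)$ with $v(t_n)<0$. For the second, $(e_1,e_2)=(\lambda_nv(t_n),v(t_n)-1)$, so $e_1\ge\frac12$ and $|e_2|\le3\beta_n\le(1-\gamma)/4$. In both cases $|e_1+2e_2|\ge\gamma|e_1|>0$, and hence

$$\|F(t_n)-F(y_n)\|=\|(e_2,-e_1-2e_2)\|\ge\gamma\delta_n>0.$$

Rule (3.1) then gives $\lambda_{n+1}\le1$, and rule (3.2) gives $\lambda_{n+1}=\gamma\lambda_n$. Thus $\lambda_{N'}\le1$. □

**Remark 3.4.** There are runs as in Theorem 3.2(ii) in which the stopping test of [10] is never met. Take $\alpha_n=1$ and $\epsilon_{i,n}=n^{-2}$. The proof gives a single $R_0$ for all sequences with $\frac1{2n+2}\le\psi_n\le\frac1{n+1}$. Given the past, at most one value of $\psi_n$ puts $t_n=(1-\psi_n)w_n$ on the line containing $\mathcal S$. We avoid this value at each step.

Our second construction shows that the bounds of Theorem 3.1 are sharp. Identify $\mathbb R^2$ with $\mathbb C$, and fix $0<r_0<r_1<c<1$. Put

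$$c'=\sqrt{1-c^2},\qquad a=c-ic',\qquad Z=[r_0,r_1]\subset\mathbb R,\qquad q(\xi)=\min\{1,\operatorname{dist}(\xi,Z)\}.$$

In the next lemma, a rotation presses the iterates against the segment $Z$. The pull toward $a$ keeps them from crossing $Z$ and carries them past its outer end.

**Lemma 3.3.** *There is $\eta\in(0,1)$, depending only on $r_0,r_1,c$, with the following property. For $n\ge N$, let $b_n,\tau_n\in(0,\eta]$, $\mu_n=\tau_nq(\xi_n)$ and*

$$\xi_{n+1}=\xi_n+b_n(a-\xi_n)+i\mu_n\xi_n+e_n,\qquad|e_n|\le\eta(b_n+\mu_n)\max\{1,|\xi_n|\}.\tag{3.14}$$

*Assume that $|\xi_N|>r_1$ and $\sum_nb_n=\infty$. Assume also that $b_n\le\eta\tau_n$ holds for all large $n$, and for every $n\ge N$ with $|\xi_n|\le c$.*

*Then $|\xi_n|>r_0$ and $\xi_n\notin Z$ for all $n\ge N$. If $\{\xi_n\}$ is bounded, then $\operatorname{Re}\xi_n<0$ for infinitely many $n$.*

*Proof.* Put $h(\xi)=a/\xi-1$. On $Z$ we have $\operatorname{Re}h\ge c/r_1-1>0$ and $\operatorname{Im}h<-c'$. We can therefore choose $k,\nu\in(0,r_0)$ such that $2\pi k<\log(r_1/r_0)$ and, with $\ell(\zeta)=\operatorname{Re}\zeta+k\operatorname{Im}\zeta$,

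$$\ell(h(\xi))\ge k,\qquad\operatorname{Im}h(\xi)\le-c'\qquad\text{whenever }\operatorname{dist}(\xi,Z)\le\nu.\tag{3.15}$$

All $O$-constants below depend only on $r_0,r_1,c$, and $\eta$ is chosen small in terms of them.

Let $\xi(\sigma)$, $\sigma\ge N$, be the polygonal path with $\xi(n)=\xi_n$. Consider an edge $n\le\sigma\le n+1$ with $|\xi_n|\ge r_0$. Put $m_n=b_n+\mu_n\le2\eta$ and $\zeta_n=(\xi_{n+1}-\xi_n)/\xi_n$. By (3.14), $|\zeta_n|=O(m_n)\le\frac12$. On this edge,

$$\frac{\xi'(\sigma)}{\xi(\sigma)}=\frac{\zeta_n}{1+(\sigma-n)\zeta_n}=b_nh(\xi_n)+i\mu_n+O(\eta m_n).\tag{3.16}$$

Write $\xi(\sigma)=r(\sigma)e^{i\phi(\sigma)}$ with $\phi$ continuous, and let $W=\log r+k\phi$. Then $W'=\ell(\xi'/\xi)$ and $\phi'=\operatorname{Im}(\xi'/\xi)$. We need two facts about such an edge.

(a) *If $b_n\le\eta\tau_n$, then $W'\ge km_n/2$.* When $\operatorname{dist}(\xi_n,Z)\le\nu$, this follows from (3.15) and (3.16). Otherwise $\mu_n\ge\nu\tau_n$, so $b_n=O(\eta m_n)$, and the right side of (3.16) is $im_n+O(\eta m_n)$.

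(b) *If the edge meets $Z$, then $\phi'<0$ on it.* In this case $|\xi_n|\le2$ and $\operatorname{dist}(\xi_n,Z)\le2|\zeta_n|=O(m_n)\le\nu$. Hence $\mu_n=O(\eta m_n)$. Now (3.15) and (3.16) give $\phi'\le-c'm_n+O(\eta m_n)<0$.

Suppose that the path meets $Z\cup\{|\xi|\le r_0\}$, and let $\sigma_1>N$ be the first time it does so. Let $n_0$ be the largest integer in $[N,\sigma_1)$ with $|\xi_{n_0}|>r_1$. Each edge with $n_0\le n<\sigma_1$ contains a point of modulus at most $r_1$. For these edges,

$$r_0<|\xi_n|\le r_1/(1-|\zeta_n|)\le c.$$

By (a), $W$ is strictly increasing on $[n_0,\sigma_1]$. We distinguish two cases.

**Case 1.** $r(\sigma_1)=r_0$. Let $\sigma_0\in(n_0,\sigma_1)$ be the last time before $\sigma_1$ with $r=r_1$. Then

$$\phi(\sigma_1)-\phi(\sigma_0)>k^{-1}\log(r_1/r_0)>2\pi.$$

So the path meets the positive real axis at a time in $(\sigma_0,\sigma_1)$, where $r_0<r<r_1$. This contradicts the choice of $\sigma_1$.

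**Case 2.** $\xi(\sigma_1)\in Z$. Since $r(n_0)>r(\sigma_1)$ and $W$ increases, $\phi(n_0)<\phi(\sigma_1)$. By (b), $\phi>\phi(\sigma_1)$ just before $\sigma_1$. Hence $\phi(\sigma_0)=\phi(\sigma_1)$ for some $\sigma_0\in(n_0,\sigma_1)$. The monotonicity of $W$ gives $r_0<r(\sigma_0)<r(\sigma_1)\le r_1$. So $\xi(\sigma_0)\in Z$, again a contradiction.

This proves the first assertion. Fact (a) now applies to all late edges, so $W(n)\to\infty$. If $\{\xi_n\}$ is bounded, then $\phi(n)\to\infty$, and infinitely many edges meet the negative real axis. Since $|\zeta_n|\le\frac12$, each such edge has $\operatorname{Re}\xi_n<0$. □

**Theorem 3.3.** *Let $0<r_0<r_1<c<1$, let $\eta$ be as in Lemma 3.3, and let $0\le\kappa\le\eta/10$. On $C=H=\mathbb C$ define*

$$F_\kappa(x)=(\kappa-i)\,q(x+a)\,(x+a).$$

*Then $F_\kappa$ is quasimonotone and $4$-Lipschitz. Moreover, $\Omega=\{x^*\}$ with $x^*=-a$ of norm $1$, and*

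$$\mathcal S=\{x^*\}\cup(x^*+Z),\qquad\mathcal R=\{0\}\cup[r_0,r_1].$$

*For all admissible parameters with $\lambda_1\le\eta/10$, there is $R_0$ such that the following hold for all initial points with $\|x_1\|\ge R_0$:*

(i) *$t_n\notin\mathcal S$ for every $n$, and $\limsup_n\operatorname{dist}(x_n,\mathcal S)\ge r_0$;*

(ii) *if $\kappa=0$, then*

$$\liminf_{N\to\infty}\frac{\sum_{n\le N}\delta_n^2}{\sum_{n\le N}\beta_n}\ge g_0:=\min_{r_0\le r\le r_1}2r(c-r).$$

*Proof.* The mapping $G(x)=(\kappa-i)(x+a)$ is monotone, so $F_\kappa$ is quasimonotone. The function $q$ is $1$-Lipschitz and equals $1$ for $|\xi|\ge2$. Hence $q(\xi)\xi$ is $3$-Lipschitz, and $F_\kappa$ is $4$-Lipschitz.

Since $C=H$, the set $\mathcal S$ is the zero set of $F_\kappa$. Also,

$$\langle F_\kappa(y),y+a\rangle=\kappa\,q(y+a)\,|y+a|^2\ge0,\tag{3.17}$$

so $-a\in\Omega$. Since $q>0$ on a dense set, every $z\in\Omega$ is a Minty solution for $G$. Lemma 2.2 then gives $G(z)=0$, that is, $z=-a$. Finally, $g(x^*+r)=2r(c-r)>0$ for $r\in Z$, which gives the formula for $\mathcal R$.

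(i) Here $y_n=t_n-\lambda_nF_\kappa(t_n)$ and $x_{n+1}=t_n-\lambda_nF_\kappa(y_n)$. Put $\xi_n=t_n+a$, $b_n=\beta_{n+1}$ and $\tau_n=\lambda_n$. By (3.3), the recursion in (3.14) holds with

$$e_n=d_{n+1}+\lambda_n\big(F_0(t_n)-(1-b_n)F_\kappa(y_n)\big).$$

The Lipschitz bound and $\|F_\kappa\|\le2\|F_0\|$ give

$$\|F_\kappa(y_n)-F_0(t_n)\|\le(8\lambda_1+\kappa)\|F_0(t_n)\|.\tag{3.18}$$

Therefore $|e_n|\le\epsilon_{n+1}+(b_n+8\lambda_1+\kappa)\mu_n|\xi_n|$. Choose $N$ so that $b_n\le\eta\underline\lambda$ and $\epsilon_{n+1}\le\eta b_n$ for $n\ge N$. Since $\underline\lambda\le\frac1{10}$, the conditions of Lemma 3.3 on $b_n$, $\tau_n$ and $e_n$ hold for $n\ge N$.

By (3.18), $\|x_{n+1}+a\|\ge\frac12\|t_n+a\|$. Also $\|t_n\|\ge(1-\beta_n)\|x_n\|-\epsilon_n$. Hence $|\xi_n|>r_1$ for all $n\le N$, provided that $\|x_1\|$ is large enough.

Lemma 3.3 now gives $t_n\notin\mathcal S$ and $|\xi_n|>r_0$ for all $n$. The sequence is bounded by Lemma 3.2, so $\operatorname{Re}\xi_n<0$ infinitely often. For these $n$, $\operatorname{dist}(t_n,\mathcal S)=|\xi_n|>r_0$. As $t_n-x_n\to0$, (i) follows.

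(ii) For $\kappa=0$, (3.17) gives $\langle x_{n+1}-t_n,y_n-x^*\rangle=0$. Consequently,

$$D_{n+1}=\|t_n-x^*\|^2-\delta_n^2+\|x_{n+1}-y_n\|^2.$$

With (3.5) and $t_n-x_n\to0$, this yields

$$\delta_n^2\ge D_n-D_{n+1}+\beta_n\big(g(t_n)+o(1)\big).$$

We have $\delta_n=\lambda_nq(\xi_n)|\xi_n|\ge\underline\lambda r_0q(\xi_n)$. The sequence $\{t_n\}$ is bounded, $g$ is Lipschitz on bounded sets, and $g\ge g_0$ on $x^*+Z$. So $g(t_n)\ge g_0-K\delta_n$ for some constant $K$.

For each $\varepsilon>0$ we have $K\beta_n\delta_n\le\varepsilon\delta_n^2+K^2\beta_n^2/(4\varepsilon)$, and hence

$$(1+\varepsilon)\delta_n^2\ge D_n-D_{n+1}+\beta_n(g_0+o(1)).$$

Sum over $n$, divide by the sum of the $\beta_n$, take the lower limit and let $\varepsilon\downarrow0$. □

**Remark 3.5.** Theorem 3.3 has four consequences.

1. Letting $r_0\to1$ shows that $\|x^*\|$ in Theorem 3.1(i) cannot be replaced by a smaller multiple of $\|x^*\|$. The constant sequence $x_n=0$ satisfies the same bound.
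2. Letting $r_0,r_1\to\frac12$, $c\to1$ and $\lambda_1\to0$ shows that the factor $\frac12$ in (3.7) cannot be decreased.
3. The interval $[r_0,r_1]\subset(0,1)$ is arbitrary. So, with $\|x^*\|=1$, a hypothesis $\mathcal R\subset A$, where $0\in A\subset[0,1]$, guarantees in finite dimensions that all cluster points are solutions if and only if $A$ has empty interior.
4. For $\kappa>0$, (3.17) shows that $\langle F_\kappa(y),y-x^*\rangle=0$ implies $y\in\mathcal S$. So the conclusion "$y\in\Omega$" in (A2) cannot be weakened to "$y\in\mathcal S$", even for quasimonotone mappings.

Multiplying $F$ by a positive constant changes neither $\mathcal S$ nor $\Omega$, and it has the same effect on the iterates as multiplying $\lambda_1$ by that constant. Thus every admissible choice of parameters is covered by a small multiple of $F_\kappa$.

## 4. Further examples

The first example shows that the ball $B$ in Theorem 3.1(ii) cannot be reduced.

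**Example 4.1.** Let $C=H=\mathbb R^d$ and $x^*\ne0$. Let $s\neq x^*$ be any point of the closed ball $B$ with diameter $[0,x^*]$. Put $\Delta=\|s-x^*\|$, $\vartheta(x)=\|x-x^*\|/\Delta$ and

$$F(x)=\begin{cases}\vartheta(x)(x-s)+2(1-\vartheta(x))(x-x^*),&\vartheta(x)\le1,\\ x-s,&\vartheta(x)\ge1.\end{cases}$$

This mapping is Lipschitz. Since $\langle x-s,x-x^*\rangle\ge\Delta^2\vartheta(\vartheta-1)$, we have

$$\langle F(x),x-x^*\rangle\ge\begin{cases}\Delta^2\vartheta^2(1-\vartheta),&\vartheta\le1,\\ \Delta^2\vartheta(\vartheta-1),&\vartheta\ge1.\end{cases}$$

Thus $x^*\in\Omega$ and $\mathcal S=\{x^*,s\}$. On the open segment between these two points, $\langle F(x),x-x^*\rangle>0$, and hence $\langle F(x),x-s\rangle<0$. So $\Omega=\{x^*\}$.

We claim that, for all admissible parameters with $\lambda_1<1$, some run converges to $s$. Put $f(x)=\langle x-s,s-x^*\rangle$. On the half-space $\{f\ge0\}$ we have $\vartheta\ge1$ and $F(x)=x-s$. Hence $f(t_n)\ge0$ implies $f(y_n)\ge0$ and

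$$x_{n+1}-s=(1-\lambda_n+\lambda_n^2)(t_n-s).\tag{4.1}$$

Note that $f(0)=g(s)/2\ge0$.

If $f(0)=0$, choose the initial points in the linear subspace $\{f=0\}$. The iterates remain there.

If $f(0)>0$, use

$$f(t_n)\ge(1-\beta_n)f(x_n)+\big(\beta_nf(0)-\Delta\epsilon_n\big).$$

The last bracket is nonnegative for all large $n$, and (4.1) gives $f(x_{n+1})\ge\frac34f(t_n)$. Hence $f(t_n)\ge0$ for all $n$ if $f(x_1)$ is large enough.

In both cases (4.1) holds for all $n$. Its factor is bounded by a constant less than $1$, and $t_n-x_n\to0$. Therefore $x_n\to s$.

Together with Theorem 3.1(ii), this shows that $B$ is exactly the set of possible limits over all Lipschitz problems in $\mathbb R^d$ with $\Omega=\{x^*\}$. The limit $x^*$ itself occurs for $F(x)=x-x^*$.

The second example shows that the failure also affects accelerated anchored methods.

**Example 4.2.** With starting point $x_0=0$ and constant step size $\lambda$, the extra anchored gradient method [8] and the monotone form of the fast extragradient method [9] are

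$$y_n=(1-b_n)x_n-\lambda\omega_nF(x_n),\qquad x_{n+1}=(1-b_n)x_n-\lambda F(y_n).\tag{4.2}$$

The first has $b_n=\frac1{n+2}$ and $\omega_n=1$. The second has $b_n=\frac1{n+1}$ and $\omega_n=1-b_n$. For monotone Lipschitz mappings with a zero and suitable $\lambda$, both give $\|F(x_n)\|=O(1/n)$.

Use the notation of Theorem 3.3, and put $c_0=\min\{c,1-c\}$ and $L=3+2/c_0$. For $\varepsilon\in[0,1]$, let

$$F=\chi F_0,\qquad\chi(x)=\min\{1,\varepsilon+\|x\|/c_0\}.$$

This mapping is $L$-Lipschitz and quasimonotone. For $\varepsilon>0$ it has the same sets $\mathcal S$ and $\Omega$ as $F_0$. We claim that for each $\lambda\in(0,\eta/(2L)]$ there is $\varepsilon>0$ such that both methods satisfy

$$\limsup_n\operatorname{dist}(x_n,\mathcal S)\ge r_0,\qquad\limsup_n\|F(x_n)\|\ge r_0^2.\tag{4.3}$$

Put $\xi_n=x_n+a$ and $\tau_n=\lambda\chi(x_n)$. Then (4.2) has the form (3.14) with $e_n=\lambda(F(x_n)-F(y_n))$, because

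$$|e_n|\le\lambda L\big(b_n\|x_n\|+\mu_n|\xi_n|\big)\le\eta(b_n+\mu_n)\max\{1,|\xi_n|\}.$$

Choose $N$ with $b_n\le\eta\lambda$ for $n\ge N$. For $\varepsilon=0$ all iterates vanish, and $x_N$ depends continuously on $\varepsilon$. So $|\xi_N|>r_1$ for small $\varepsilon>0$.

If $|\xi_n|\le c$, then $\chi(x_n)=1$ and $\tau_n=\lambda$. For all $n$, $\tau_n\ge\lambda\varepsilon$. Hence Lemma 3.3 applies.

If the iterates are unbounded, (4.3) is immediate. Otherwise $\operatorname{Re}\xi_n<0$ and $|\xi_n|>r_0$ for infinitely many $n$. At these indices $\chi(x_n)=1$, $q(\xi_n)\ge r_0$ and $\operatorname{dist}(x_n,\mathcal S)>r_0$. This proves (4.3).

## 5. Conclusions

Condition (A2) cannot be removed from the convergence theorem of [10], even if one asks only that cluster points be solutions. The failure occurs for an affine problem in the plane and for quasimonotone problems in the plane. In finite dimensions, (A2) can be replaced by $\mathcal S\cap B=\{x^*\}$, and no smaller set can replace $B$. Under (A1) alone, the bounds of Theorem 3.1(i) remain valid, and their numerical constants are optimal. We have not determined whether the factor $(1-\rho^2)^{-1}$ in (3.7) is attained for a fixed $\rho>0$.
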